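\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\dm{d_{\mathrm{min}}}

\title{RPA Decoding with Three Subspaces per Iteration Approaches the Reiger Bound for Reordered Low-Order RM Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With three subspaces at each level of recursion, the Recursive Projection Aggregation (RPA) decoder is known to correct every burst shorter than $\dm/2=n/2^{r+1}$ in the Reed-Muller code $\mathrm{RM}(m,r)$ of length $n=2^m$. We ask how long a burst it can correct if we may choose the order in which the coordinates are transmitted, and may change the three subspaces between iterations. For $r\le m/67$, the answer is $(1/2-o(1))n$, which asymptotically meets the Reiger bound. The same total length is achievable for any fixed number of bursts, still with three subspaces. We also obtain single bursts of length at least $n/16$ for $r\le(m-5)/4$, and of length $n^{0.896}$ for long codes of constant rate, where $\dm=n^{1/2+o(1)}$. In contrast, if all recursive calls are required to succeed, then the correctable burst length is at most $(2/3)^r n$ with a single iteration, with three subspaces that do not change, or with all subspaces.
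\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes go back to the work of Muller \cite{muller} and of Reed \cite{reed}, whose majority-logic decoder corrects any pattern of fewer than $\dm/2$ errors. Here $\dm=2^{m-r}$ is the minimum distance of the code $\mathrm{RM}(m,r)$ of length $n=2^m$. These codes are now known to achieve capacity on binary memoryless symmetric channels \cite{kudekar,reeves,abbesandon}, and many decoders have been designed for them; see \cite{survey} for a survey.

Our subject is the Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{yeabbe}. For codes of slowly growing order, its error probability under random noise was bounded in \cite{rameshwar,bms}. To lower its cost, Fathollahi \emph{et al.} \cite{sparse} kept only some of the subspaces, with a separate selection in each iteration. Two worst-case guarantees for such pruned decoders are relevant here. Zhang, Chen and Huang \cite{zhang} showed that $2t+1$ subspaces correct any $t<\dm/2$ errors. Rathore and Kashyap \cite{rk}, whose work is our starting point, showed that three subspaces correct a burst shorter than $\dm/2$. They also showed that $2\beta+1$ subspaces correct $\beta$ suitably short bursts containing fewer than $\dm/2$ errors in all, and they asked whether few subspaces can correct structured patterns of larger weight.

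For bursts, the obstacle is the lexicographic order of the coordinates. Its first $\dm$ positions support a codeword, so no decoder corrects all bursts of length $\dm/2$. However, the transmitter is free to use another order. We therefore ask: \emph{under the best transmission order, how long a burst can RPA correct with three subspaces per iteration?} By the Reiger bound \cite{reiger}, the answer is at most $(n-k_{\mathrm{RM}})/2<n/2$, where $k_{\mathrm{RM}}$ is the dimension of the code.

We show that the answer is $(1/2-o(1))n$ whenever $r\le m/67$, provided that the three subspaces may change between iterations (Theorem~\ref{thm:reiger} and Corollary~\ref{cor:reiger}). This exceeds the burst length of \cite{rk} by a factor of almost $2^r$. Three subspaces also suffice for any fixed number of bursts of this total length, and the order differs from the lexicographic one in only $o(n)$ positions. For larger $r$, we obtain a single burst of length at least $n/16$ when $r\le (m-5)/4$, and of length $n^{0.896}$ for long codes of constant rate (Theorem~\ref{thm:burst}). These last two results rest on a class of correctable patterns whose weight can far exceed $\dm/2$ (Theorem~\ref{thm:pattern}), which answers the question of \cite{rk}. Finally, among decoders whose recursive calls all succeed, a single iteration, three fixed subspaces, and the full set of subspaces each fall short by a factor exponential in $r$ (Theorem~\ref{thm:limits}).

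That a low-rate RM \emph{code} can withstand such long bursts is classical. The punctured code is cyclic in a suitable order \cite{ms}, so a burst shorter than $n/2-k_{\mathrm{RM}}$ can be corrected by searching for $k_{\mathrm{RM}}$ consecutive error-free positions. Our results concern the \emph{decoder}: it runs a fixed sequence of projections and majority votes, and never searches for the burst.

\section{Notation and Preliminaries}

\subsection{Notations}
All vector spaces are finite and over $\F_2$, with addition $\oplus$. The \emph{density} of $A\subseteq Z$ is $|A|/|Z|$. The \emph{rows} of a product $\Gamma\times X$ are the sets $\{\gamma\}\times X$. For $A\subseteq\Gamma\times X$, we write $A_\gamma=\{x:(\gamma,x)\in A\}$.

A \emph{transmission order} is a bijection from $\F_2^m$ to the time instants $0,\ldots,n-1$. A \emph{burst of length $L$} is an arbitrary error pattern confined to $L$ consecutive instants. Similarly, \emph{$\beta$ bursts of total length $L$} are confined to $\beta$ intervals whose lengths add up to at most $L$.

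\subsection{Reed-Muller Codes and Projections}
The RM code of order $r$ on a space $Z$ consists of the functions $Z\to\F_2$ of degree at most $r$. For $Z=\F_2^m$ this is $\mathrm{RM}(m,r)$, and we assume $1\le r<m$.

We specify a one-dimensional subspace $\{0,b\}$ by its nonzero vector $b$. We write $Z/b$ for the quotient space, $[z]$ for the coset of $z$, and $A/b=\{[z]:z\in A\}$. The \emph{projection} of $y:Z\to\F_2$ is given by $y_{/b}([z])=y(z)\oplus y(z\oplus b)$. Projection maps the code of order $r$ on $Z$ onto the code of order $r-1$ on $Z/b$ \cite{survey,yeabbe}.

\subsection{The RPA Decoder}
As in \cite[Theorem~1]{rk}, the recursion ends at the repetition code: the decoder of order $0$ outputs the constant vector given by a majority vote over its input. A decoder of order $t\ge1$ on $Z$ is a finite, possibly empty, sequence of iterations. Each iteration has a set $S\subseteq Z\setminus\{0\}$ of odd size and, for each $b\in S$, a decoder of order $t-1$ on $Z/b$. It updates the current vector $y$ as follows.
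\begin{enumerate}
\item \textbf{Projection:} Form $y_{/b}$ for each $b\in S$.
\item \textbf{Recursive call:} Decode $y_{/b}$ to obtain $\hat y_{/b}$.
\item \textbf{Aggregation:} Simultaneously for all $z$, replace $y(z)$ by the majority of the bits $\hat y_{/b}([z])\oplus y(z\oplus b)$, $b\in S$.
\end{enumerate}
The output is the final value of $y$. As in \cite{sparse}, the set $S$ may vary with the iteration, and there is no early stopping. All sets are fixed before the received vector is seen. In a \emph{three-subspace decoder}, $|S|=3$ in every iteration at every level. An iteration then costs $O(|Z|)$ operations apart from its recursive calls.

We say that a decoder \emph{clears} $A\subseteq Z$ if, for every transmitted codeword and every set of error positions $E\subseteq A$, it outputs that codeword, and all recursive calls at all levels output the corresponding projections of it. This is also the form of correctness established in \cite{rk}.

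\section{Subspace Selection}
For $E\subseteq Z$, define
\[
M_S(E)=\{z: z\oplus b\in E\text{ for more than half of the }b\in S\}.
\]
We begin with two lemmas. Part (i) of the first is implicit in \cite{rk}.

\begin{lemma}\label{lem:step}
Consider an iteration of order $t\ge1$ with set $S$.
\begin{enumerate}
\item[(i)] If its recursive calls are correct, then it replaces the error set $E$ by $M_S(E)$.
\item[(ii)] Suppose that its decoder on $Z/b$ clears $A/b$ for each $b\in S$, and that a decoder $\mathcal D$ of order $t$ clears $M_S(A)$. Then the iteration followed by $\mathcal D$ clears $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c$ be the codeword. The vote of $b$ at $z$ is $c(z)\oplus c(z\oplus b)\oplus y(z\oplus b)$, which is wrong exactly when $z\oplus b\in E$.

(ii) If $E\subseteq A$, then the errors of $y_{/b}$ lie in $A/b$, so the calls are correct. The new error set is $M_S(E)\subseteq M_S(A)$.
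\end{proof}

If $S$ lies in a subspace $W$, then $M_S$ acts on each coset of $W$ separately, and an error-free coset stays error-free. We only need subspaces $W$ of dimension two and three.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(i)] Let $S$ be the set of nonzero vectors of $\F_2^2$. Then $M_S$ maps a one-point set to $\emptyset$, and a two-point set to its complement.
\item[(ii)] Let $S'=\{100,010,110\}$ and $S''=\{100,001,101\}$. There is a partition $\F_2^3=C_0\cup C_1\cup C_2$ with $|C_0|=3$ and $M_{S''}(M_{S'}(C_i))=\emptyset$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A point lies in $M_S(E)$ exactly when at least two of the other three points lie in $E$.

(ii) The partition is given in Table~\ref{tab:classes}. The map $M_{S'}$ applies (i) to each of the two planes on which the last bit is constant, which yields the third column. No set in that column has two points with the same middle bit. By (i) again, $M_{S''}$ maps each of them to $\emptyset$.
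\end{proof}

\begin{table}[h]
\centering
\caption{Three classes, each removed by the same two iterations.}
\label{tab:classes}
\begin{tabular}{c|c|c}
$i$ & $C_i$ & $M_{S'}(C_i)$\\ \hline
$0$ & $000,\ 001,\ 010$ & $100,\ 110$\\
$1$ & $011,\ 100,\ 101$ & $001,\ 111$\\
$2$ & $110,\ 111$ & $\emptyset$
\end{tabular}
\end{table}

For $x\in\F_2^D$, let $\nu(x)$ be the number of indices $j\le D/2$ with $x_{2j-1}=x_{2j}=0$. For an integer $k\ge1$, put
\begin{equation}\label{eq:H}
H=\{x\in\F_2^{2k}:\nu(x)>r/2\},
\end{equation}
so that $|H|=\sum_{j>r/2}\binom kj3^{k-j}$.

\begin{theorem}\label{thm:pattern}
Let $2k\le m$, and write $\F_2^m=\Gamma\times\F_2^{2k}$. There is a three-subspace decoder for $\mathrm{RM}(m,r)$, of complexity $O(4^kn)$, that clears every set $A$ with the following two properties: fewer than half of the sets $A_\gamma$ are nonempty, and each $A_\gamma$ lies in a translate of $H$. The translates may depend on $\gamma$ and are not known to the decoder.
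\end{theorem}

\begin{proof}
For $x\in\F_2^D$, define
\[
\sigma_D(x)=\begin{cases}2\nu(x),&D\text{ even},\\ 2\nu(x)+(-1)^{x_D},&D\text{ odd}.\end{cases}
\]
For any space $\Gamma$, call $A\subseteq\Gamma\times\F_2^D$ \emph{$(D,t)$-admissible} if fewer than half of the $A_\gamma$ are nonempty and each lies in a translate of $\{\sigma_D>t\}$. We prove by induction on $D$ that, for every $\Gamma$ and every order $t\ge0$, a single three-subspace decoder of order $t$ clears all such sets. The theorem is the case $(D,t)=(2k,r)$.

If $t=0$, then $A$ has density less than $1/2$, and the majority vote succeeds. If $t\ge1$ and $D\le1$, then $\sigma_D\le1\le t$. Thus $A=\emptyset$, and no iteration is needed.

Now let $t\ge1$ and $D\ge2$. Write $x=(u,x')$ with $u\in\F_2^2$, so that
\[
\sigma_D(u,x')=2\cdot\mathbf 1\{u=00\}+\sigma_{D-2}(x').
\]
In the first iteration, let $S$ consist of the three nonzero vectors supported on $u$. Both $M_S$ and the quotient maps act within rows and take translates to translates. Hence, when examining a row, we may assume that $A_\gamma\subseteq\{\sigma_D>t\}$. We establish two properties.

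\emph{1) For each $b\in S$, the set $A/b$ is $(D-1,t-1)$-admissible.} Let $v=v(u)$ be the linear form on $\F_2^2$ with kernel $\{0,b\}$. We use $(x',v)\in\F_2^{D-1}$ as coordinates on the quotient of a row. Since $2\cdot\mathbf 1\{u=00\}\le1+(-1)^v$, we have
\[
\sigma_D(u,x')-1\le\sigma_{D-2}(x')+(-1)^v\le\sigma_{D-1}(x',v).
\]
For even $D$, the second inequality is an equality. For odd $D$, the last bit $v'$ of $x'$ is paired with $v$, and the inequality reads $(-1)^{v'}+(-1)^v\le2\cdot\mathbf 1\{v'=v=0\}$, which is true. Thus $\sigma_{D-1}>t-1$ on the image of $A_\gamma$. Empty rows remain empty, so Property~1 holds.

\emph{2) The set $M_S(A)$ is $(D-2,t)$-admissible, with rows indexed by $\Gamma\times\F_2^2$.} If $\sigma_{D-2}(x')\le t$, then $(u,x')\in A_\gamma$ forces $u=00$. By Lemma~\ref{lem:local}(i), $M_S(A)$ then contains no point of the form $(\gamma,u,x')$. Each old row splits into four new rows, and an empty row gives four empty ones. This proves Property~2.

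The induction hypothesis and Lemma~\ref{lem:step}(ii) now give the decoder. Let $c_D$ be its largest cost per coordinate, over all $t$ and $\Gamma$. The three recursive calls have inputs of half the length, so $c_D\le O(1)+\frac32c_{D-1}+c_{D-2}$. The larger root of $\lambda^2=\frac32\lambda+1$ is $2$, and hence $c_D=O(2^D)$.
\end{proof}

As an example, take the rate-$1/2$ code $\mathrm{RM}(15,7)$, for which $\dm/2=128$, and let $k=6$. There are eight rows, three of which may contain errors, and $|H|=135+18+1=154$. Thus the corrected patterns have weights up to $462$.

More generally, let $r\le(1/4-\delta)m$ for a fixed $\delta>0$, and take $k=\lfloor(1/2-\delta)m\rfloor$. For uniform $x$, the count $\nu(x)$ is binomial with mean $k/4\ge r/2+\delta m/4-1$. Hence $H$ has density $1-o(1)$, and Theorem~\ref{thm:pattern} covers patterns of weight $(1/2-o(1))n$.

\section{Selection of the Transmission Order}

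\subsection{Long Bursts over a Wide Range of Rates}
We first arrange the coordinates so that every burst is a pattern of the kind in Theorem~\ref{thm:pattern}.

\begin{theorem}\label{thm:burst}
In each of the following cases, there are a transmission order and a three-subspace decoder for $\mathrm{RM}(m,r)$ that correct every burst of length at most $L$.
\begin{enumerate}
\item[(i)] $m\ge4r+5$ and $L=n/8-2^{4r+1}\ge n/16$. The complexity is $O(16^rn)$.
\item[(ii)] $m\ge r+5$ and $L=\frac1m\sum_{j>r/2}\binom kj3^{k-j}$, where $k=\lfloor(m-3)/2\rfloor$. The complexity is $O(n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), set $k=2r+1$. In both cases, write $\F_2^m=\Gamma\times X$ with $X=\F_2^{2k}$. Then $G:=|\Gamma|\ge8$, and the set $H$ in \eqref{eq:H} is nonempty.

Suppose that $U$ is a subspace with $H\oplus U=X$. Choose $T\subseteq H$ containing exactly one point of each coset of $U$. The \emph{pieces} $\{\gamma\}\times(T\oplus u)$, for $\gamma\in\Gamma$ and $u\in U$, partition $\F_2^m$. We transmit one piece after another: for each $u$ in turn, we run through all $\gamma$ in lexicographic order. A burst of length $(G/2-2)|T|$ meets at most $G/2-1$ consecutive pieces. These lie in distinct rows, and each lies in a translate of $H$. By Theorem~\ref{thm:pattern}, the burst is corrected with complexity $O(4^kn)$. It remains to choose $U$.

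(i) Take $U=\{(a,a,\ldots,a):a\in\F_2^2\}$. Among the $k$ pairs of any $x\in X$, some value occurs at least $k/4>r/2$ times. Thus $H\oplus U=X$. Here $|T|=2^{4r}$ and $(G/2-2)|T|=n/8-2^{4r+1}$.

(ii) We use the standard greedy construction of linear coverings (see \cite{cohen}). Let $p$ be the density of $H$, and let $f(U)$ be the density of $X\setminus(H\oplus U)$. If a uniformly random vector is adjoined to $U$, the expected new value of $f$ is $f(U)^2$. Hence, for each $j$, some $U$ of dimension at most $j$ has $f(U)\le(1-p)^{2^j}$. Take the least $j$ with $p2^j\ge2k$. Then $f(U)\le e^{-2k}<1/|X|$, so $H\oplus U=X$. Also $|U|<4k/p$, and therefore
\[
(G/2-2)|T|\ge\frac{2|X|}{|U|}>\frac{|H|}{2k}>\frac{|H|}{m}.\qedhere
\]
\end{proof}

Estimating the term $j=\lfloor r/2\rfloor+1$ in (ii) by Stirling's formula gives the following, where $h_2$ is the binary entropy function.

\begin{corollary}\label{cor:rate}
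If $m\to\infty$ and $r/m\to\rho\in[1/4,1)$, then, under a suitable transmission order, a three-subspace decoder corrects every burst of length $n^{\alpha(\rho)-o(1)}$, where
\[
\alpha(\rho)=\tfrac12\bigl(h_2(\rho)+(1-\rho)\log_23\bigr).
\]
\end{corollary}

Codes whose rate is bounded away from $0$ and $1$ have $\rho=1/2$. For them, $\alpha=\frac14\log_212>0.896$, whereas $\dm=n^{1/2+o(1)}$.

\subsection{Approaching the Reiger Bound}
Three bursts of length close to $n/2$ cover the whole codeword. We must therefore cover the space by three sets that one decoder clears, and this is the purpose of the classes in Lemma~\ref{lem:local}(ii). We combine them with a ternary code in which any three words take three different values in many positions. Such \emph{trifferent} codes, their random construction, and their connection with lists of size two are well known \cite{elias,korner,bishnoi}. We include a proof of the version we need.

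\begin{lemma}\label{lem:hash}
Let $\mu\ge1$ be an integer, let $\mathcal I$ be a set of size at most $2^\mu$, and let $K_1=18(r+\mu)$. There are words $w(I)\in\{0,1,2\}^{K_1}$, $I\in\mathcal I$, with the following property. For every $a\in\{0,1,2\}^{K_1}$, there are at most two $I\in\mathcal I$ for which $w(I)$ agrees with $a$ in fewer than $r$ positions.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. For three distinct members of $\mathcal I$, the number $Y$ of positions where their words take all three values is binomial with parameters $K_1$ and $2/9$. Since $(8/9)^6<1/2$,
\[
\Pr[Y<3r]\le2^{3r}\,\mathbb E[2^{-Y}]=2^{3r}(8/9)^{K_1}<2^{-3\mu}.
\]
By the union bound, some choice has $Y\ge3r$ for every triple. At each position counted by $Y$, the word $a$ agrees with one of the three words. So it agrees with one of them in at least $r$ positions.
\end{proof}

Next we construct the decoder. Fix integers $s,K_1\ge1$, and put
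\[
q=2^s,\quad K_2=4(r+s),\quad K=K_1+K_2,\quad W=\F_2^3.
\]
For $0\le i\le K$, let $X_i$ be the space of tuples $x=(x_{i+1},\ldots,x_K)$ with entries in $W$. For $x\in X_i$ and $w\in\{0,1,2\}^{K_1}$, define
\begin{align*}
N_w(x)&=\#\{j: i<j\le K_1,\ x_j\in C_{w_j}\},\\
N_*(x)&=\#\{j:\max(i,K_1)<j\le K,\ x_j\in C_0\}.
\end{align*}
If $i\le K_1$ and $x$ is uniform in $X_i$, then $N_*(x)$ is binomial with parameters $K_2$ and $3/8$. Since $(13/16)^4<1/2$,
\begin{equation}\label{eq:rare}
\Pr[N_*<r]\le2^r\,\mathbb E[2^{-N_*}]=2^r(13/16)^{K_2}<1/q.
\end{equation}

Call $A\subseteq\Gamma\times X_i$ \emph{$(i,t)$-good} if every row can be given its own word $w$ and a label, \emph{heavy} or \emph{light}, so that the fraction of heavy rows is at most $1/2-1/q$ and every $x\in A_\gamma$ satisfies the following condition $P(i,t)$:
\begin{itemize}
\item in a heavy row, $N_w(x)\ge t$ or $N_*(x)\ge t$;
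\item in a light row, $i\le K_1$, $N_w(x)\ge t$ and $N_*(x)<r$.
\end{itemize}

\begin{lemma}\label{lem:decoder}
For every space $\Gamma$ and all $0\le i\le K$ and $0\le t\le r$, a single three-subspace decoder of order $t$ clears all $(i,t)$-good subsets of $\Gamma\times X_i$. Its cost per coordinate is $O(4^{K-i})$.
\end{lemma}

\begin{proof}
We use backward induction on $i$. Let $A$ be $(i,t)$-good. By \eqref{eq:rare}, it has density less than $1/q$ in each light row, and hence density less than $1/2$ overall. This settles the case $t=0$. If $t\ge1$ and $i=K$, both counts are zero, so $A=\emptyset$.

Let $t\ge1$ and $i<K$, and write $x=(u,x')$ with $u\in W$ and $x'\in X_{i+1}$. Fix a row. Put $C=C_{w_{i+1}}$ if $i<K_1$, and $C=C_0$ otherwise. If $x$ satisfies $P(i,t)$, then, for the same word and label,
\begin{enumerate}
\item[(a)] $x'$ satisfies $P(i+1,t-1)$;
\item[(b)] if $u\notin C$, then $x'$ satisfies $P(i+1,t)$.
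\end{enumerate}
Indeed, deleting $u$ lowers each count by zero or one, and changes neither count when $u\notin C$. In a light row, $N_w(x)\ge1$ also forces $i+1\le K_1$.

The decoder starts with two iterations, which use the sets $S'$ and $S''$ of Lemma~\ref{lem:local}(ii), placed on the coordinates of $u$. Whenever we split a row below, the new rows inherit its word and label, so the fraction of heavy rows is unchanged.

The set $M_{S'}(A)$ meets only those cosets $\{\gamma\}\times W\times\{x'\}$ that $A$ meets. Hence, by (a), both $A/b$ and $M_{S'}(A)/b$ are $(i+1,t-1)$-good for every nonzero $b\in W$, with rows indexed by $\Gamma\times(W/b)$. The induction hypothesis supplies decoders for all six recursive calls.

If $x'$ violates $P(i+1,t)$, then by (b) all points of $A$ in $\{\gamma\}\times W\times\{x'\}$ have $u\in C$. By Lemma~\ref{lem:local}(ii), this coset is error-free after the two iterations. Thus $M_{S''}(M_{S'}(A))$ is $(i+1,t)$-good, with rows indexed by $\Gamma\times W$. We append the decoder given by the induction hypothesis and apply Lemma~\ref{lem:step}(ii) twice. The cost per coordinate satisfies $c_i\le O(1)+(6/2+1)c_{i+1}$, which gives the stated bound.
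\end{proof}

\begin{theorem}\label{thm:reiger}
Let $r,\beta,s\ge1$ be integers with $m\ge66r+121\beta s$. There are a transmission order and a three-subspace decoder for $\mathrm{RM}(m,r)$ that correct any $\beta$ bursts of total length at most
\[
\Bigl(\frac12-\frac{2\beta}{2^s}\Bigr)n.
\]
The order differs from the lexicographic order in fewer than $2^{-s}n$ positions. The complexity is $O(4^{22r+40\beta s}n)$, and is also $O(n^{5/3})$.
\end{theorem}

\begin{proof}
Let $q=2^s$, and divide time into $q$ consecutive \emph{slots} of length $n/q$, numbered by $\Z_q$. Let $\mathcal I$ be the family of subsets of $\Z_q$ that have at most $q/2-1$ elements and are unions of at most $\beta$ cyclic intervals. This family is closed under cyclic shifts, and $|\mathcal I|\le q^{2\beta}$. An interval of length $L$ meets fewer than $Lq/n+2$ slots. Hence the bursts in the theorem meet fewer than $q/2$ slots in all, and the set of these slots belongs to $\mathcal I$.

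Take the words $w(I)$ from Lemma~\ref{lem:hash} with $\mu=2\beta s$. Then $K=22r+36\beta s+4s$ and
\[
s+3K=66r+108\beta s+13s\le m.
\]
We can therefore write a position as $z=(g,v,x)$. Here $g$ consists of the first $s$ bits, $x\in X_0$ of the last $3K$ bits, and $v$ of the remaining bits. We read $g$ as an element of $\Z_q$; it is the slot of $z$ in the lexicographic order.

\emph{The order.} We assign a delay $\theta(x)\in\Z_q$ to each $x\in X_0$. If $N_*(x)\ge r$, set $\theta(x)=0$. Otherwise, apply Lemma~\ref{lem:hash} to the word that lists the classes of $x_1,\ldots,x_{K_1}$. At most two sets $I\in\mathcal I$ have $N_{w(I)}(x)<r$. Together they contain at most $q-2$ elements, and we choose $\theta(x)$ outside their union. Thus, for all $I\in\mathcal I$,
\begin{equation}\label{eq:delay}
N_*(x)<r\ \text{ and }\ \theta(x)\in I\ \Longrightarrow\ N_{w(I)}(x)\ge r.
\end{equation}
We transmit position $(g,v,x)$ at the instant at which the lexicographic order would transmit $(g+\theta(x),v,x)$, the addition being modulo $q$. This is a bijection, and is a cyclic form of convolutional interleaving \cite{forney}. By \eqref{eq:rare}, it moves fewer than $n/q$ positions.

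\emph{The errors.} Fix $I\in\mathcal I$, and let $A$ be the set of all positions transmitted in the slots of $I$. Index the rows by $\gamma=(g,v)$, so that
\[
A_{(g,v)}=\{x:\theta(x)\in I-g\}.
\]
Give this row the word $w=w(I-g)$, and label it heavy exactly when $g\in I$. The fraction of heavy rows is $|I|/q\le1/2-1/q$.

Let $x\in A_{(g,v)}$. If $N_*(x)\ge r$, then $\theta(x)=0$, so $g\in I$. The row is then heavy, and $P(0,r)$ holds. If $N_*(x)<r$, then $N_w(x)\ge r$ by \eqref{eq:delay}, and $P(0,r)$ holds for either label. Hence $A$ is $(0,r)$-good, and the decoder of Lemma~\ref{lem:decoder}, which does not depend on $I$, clears it. The complexity is $O(4^Kn)$, where $K\le22r+40\beta s$ and $K\le m/3$.
\end{proof}

Taking $s=\lfloor m/(67\cdot121\beta)\rfloor$ or $s=\lceil\log_2(2\beta/\varepsilon)\rceil$ gives the two parts of the next statement.

\begin{corollary}\label{cor:reiger}
Fix $\beta\ge1$.
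\begin{enumerate}
\item[(i)] There is a constant $c>0$, depending only on $\beta$, such that for $r\le m/67$ and a suitable transmission order, a three-subspace decoder corrects any $\beta$ bursts of total length $n/2-O(n^{1-c})$.
\item[(ii)] For fixed $\varepsilon\in(0,1/2)$, total length $(1/2-\varepsilon)n$ is achievable with complexity $2^{O(r)}n$ whenever $m-66r$ exceeds a constant depending only on $\beta$ and $\varepsilon$.
\end{enumerate}
\end{corollary}

The constant $1/2$ cannot be improved by any decoder or any order, since the all-ones codeword is the sum of two bursts of length $n/2$.

\section{Limits of Other Subspace Choices}
Our decoders iterate, change their subspaces, and leave most subspaces unused. We now bound what can be cleared without these features. The bounds concern arbitrary sets of positions, so they apply to bursts under every transmission order.

\begin{theorem}\label{thm:limits}
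Suppose that a decoder for $\mathrm{RM}(m,r)$ clears $A$.
\begin{enumerate}
\item[(i)] If every call of positive order runs a single iteration, with any odd number of subspaces, then $|A|\le(2/3)^r\,n/2$.
\item[(ii)] If every call of positive order uses one set of three subspaces in all of its iterations, then $|A|\le(3/5)^r\,n/2$.
\item[(iii)] If every call of positive order begins with an iteration that uses all one-dimensional subspaces, then $|A|\le2^{-r}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $A\ne\emptyset$, and let $S$ be the set used in the first iteration. For $b\in S$, every subset of $A/b$ is the projected error set of some $E\subseteq A$, obtained by choosing one preimage of each point. Also, every codeword of the quotient code is a projection. So the corresponding recursive decoder clears $A/b$. At the bottom of the recursion, a set cleared by the majority vote has size at most $\dm/2$.

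(i) By Lemma~\ref{lem:step}(i) with $E=A$, we have $M_S(A)=\emptyset$. With $h=|S|$, each $z\in A$ therefore has $z\oplus b\in A$ for at most $(h-1)/2$ vectors $b\in S$. Since
\[
|A/b|=|A|-\tfrac12\#\{z\in A:z\oplus b\in A\},
\]
some $b\in S$ satisfies
\begin{equation}\label{eq:shrink}
|A/b|\ge\Bigl(1-\frac{h-1}{4h}\Bigr)|A|\ge\frac34|A|.
\end{equation}
Repeating this over $r$ levels gives $(3/4)^r|A|\le\dm/2$.

(ii) Suppose that $M_S(A)\neq\emptyset$. Then $A$ contains a pair $\{z,z\oplus b\oplus b'\}$ with distinct $b,b'\in S$. Its image under $M_S$ contains $\{z\oplus b,z\oplus b'\}$, a pair with the same difference. So the error set $A$ would never be removed. Hence $M_S(A)=\emptyset$, and \eqref{eq:shrink} with $h=3$ gives $(5/6)^r|A|\le\dm/2$.

(iii) Every $r$-dimensional subspace $V$ is reached by a chain of $r$ first-iteration calls. Thus $A$ meets at most $\dm/2$ cosets of $V$. By the Cauchy--Schwarz inequality, at least $2|A|^2/\dm$ ordered pairs of points of $A$ have their difference in $V$. A fixed nonzero vector lies in a uniformly random $V$ with probability $(2^r-1)/(2^m-1)\le1/\dm$. Averaging over $V$ gives $2|A|^2/\dm\le|A|+|A|^2/\dm$, that is, $|A|\le\dm$.
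\end{proof}

Theorem~\ref{thm:limits} does not cover decoders that recover the codeword although some of their recursive calls fail.

\section{Conclusion}
For $r\le m/67$, we determined the longest burst that RPA can correct with three subspaces per iteration, when the transmission order and the subspaces of each iteration may be chosen: it is $(1/2-o(1))n$, as for the best possible decoder. For $r\le(m-5)/4$, our bounds determine it to within a factor of eight. The decoders are designed for structured errors, and we claim no guarantee for arbitrary patterns of weight below $\dm/2$.

The constants in Theorem~\ref{thm:reiger} have not been optimized, and that result is of asymptotic interest only. It remains open whether three subspaces can correct bursts of length $\Omega(n)$ for all $r\le(1/2-\delta)m$, and whether the exponent $\frac14\log_212$ at constant rate can be improved.

\end{document}
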